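# A Short Proof of Strong Screening Consistency for the Network Autoregression Model

Claude

*Autonomous unpublished manuscript*

**Abstract:** Network-based sure independence screening (NW-SIS) ranks the covariates of a network autoregression by their multiple correlation with the response and its network lag. Huang, Zhu, Li and Wang (2021) showed that, with probability tending to one, it keeps every relevant covariate and returns a model of controlled size. Their conditions include sub-Gaussian data, subexponential growth of the dimension, eigenvalue bounds and a minimum signal. We give a short, self-contained proof of this theorem under the same conditions. The statistic is the squared length of a normalized covariate projected onto a plane. The plane contains the oracle response, so no relevant covariate is lost. Its dimension is two, so few covariates are kept. The only probabilistic tool is a tail bound for averages of independent variables. The proof gives an explicit constant and does not need the assumed convergence of network traces.

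*Key words and phrases:* Feature Screening, Network Autoregression, Orthogonal Projection, Strong Screening Consistency.

## 1. Introduction

Responses observed on a network are usually dependent, because each node is influenced by its neighbours. Each node may also carry far more covariates than there are nodes. One then wants to discard most covariates before fitting a model, without losing those that matter.

For independent observations, Fan and Lv (2008) showed that ranking by marginal correlation achieves this under suitable conditions. Fan and Song (2010) treated generalized linear models by a scheme that is now standard. One first shows that the sample statistics converge uniformly to population values. One then counts the large population values using the top eigenvalue of the covariance matrix. Wang, Leng and Dunson (2015) gave deterministic criteria for screening rules that are linear in the response. For network data, Huang et al. (2021) introduced NW-SIS and established its strong screening consistency. See Hu, Huang and Zhang (2025) for a different procedure aimed at categorical network data.

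The route described by Huang et al. (2021) also passes through uniform convergence, which is their Proposition 1. In a network this step is demanding. The statistic is built from quadratic and bilinear forms in dependent responses, and from the inverse of a random Gram matrix. Its population version involves five traces of network matrices.

In this article, we prove their Theorem 1 without that step. We first observe that the five traces cancel exactly. We then replace the approximation of the statistic by two deterministic inequalities, one for each conclusion of the theorem. Both involve only sample second moments of the covariates and errors, which are independent across nodes. Hence no quadratic form containing a network matrix is estimated, and no random matrix is inverted.

Several ingredients are borrowed. Huang et al. (2021) motivated their statistic by the fact that the oracle response is a combination of the response and its lag; we use that fact as an inequality. Bounding the size of a selected set by the top eigenvalue of its own Gram matrix is familiar from the Lasso (Zhang and Huang, 2008; Bickel, Ritov and Tsybakov, 2009). It is a form of Bessel's inequality for nonorthogonal vectors (Bombieri, 1971). Our tail bound is a standard Bernstein inequality (Vershynin, 2018, Chapter 2), whose proof we include. A similar entrywise bound is used for screening by Sanyal and Prempeh (2026). Our comparison with the original proof is based on the main text of Huang et al. (2021); we have not consulted its separate supplement.

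Section 2 describes the model and states the results, and Section 3 concludes. Complete proofs are in the Supplementary Materials that follow.

## 2. Network-Based Independence Screening

### 2.1 Model and Notations

Consider $n\ge2$ nodes and a nonrandom row-normalized adjacency matrix $W\in\mathbb R^{n\times n}$. Its entries are nonnegative, its diagonal is zero, and its rows sum to one. The model is
$$
Y=\rho WY+\mathbb X\beta+\mathcal E,\tag{2.1}
$$
with $|\rho|<1$, so that $S=(I_n-\rho W)^{-1}$ exists.

The matrix $\mathbb X=(X_{ij})\in\mathbb R^{n\times p}$ has i.i.d. rows with mean zero and covariance $\Sigma$, standardized so that $\Sigma_{jj}=1$. Its $j$th column is $\mathbb X_j$, and $\mathbb X_{\mathcal M}$ collects the columns indexed by a set $\mathcal M$. The entries $\varepsilon_i$ of $\mathcal E$ are i.i.d. with mean zero and variance $\sigma^2>0$, independently of $\mathbb X$. The true model $\mathcal M_T=\{j:\beta_j\ne0\}$ is nonempty. We write $\|\cdot\|$ and $\|\cdot\|_1$ for the Euclidean and $\ell_1$ norms.

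The *oracle response* is
$$
Y^*=Y-\rho WY=\mathbb X\beta+\mathcal E.\tag{2.2}
$$
Its entries are i.i.d., and we put
$$
\nu_0=\operatorname{var}(Y_i^*)=\beta^\top\Sigma\beta+\sigma^2,\qquad \nu_j=\operatorname{cov}(X_{ij},Y_i^*)=(\Sigma\beta)_j\quad(1\le j\le p).
$$

### 2.2 The Screening Procedure

Let $H$ be the orthogonal projection onto the column space of $\widetilde Y=(Y,WY)$. Given a threshold $c_\gamma>0$, NW-SIS computes
$$
\widehat{\mathbf R}_j^2=\frac{\|H\mathbb X_j\|^2}{\|\mathbb X_j\|^2},\qquad
\widehat{\mathcal M}^R=\{1\le j\le p:\widehat{\mathbf R}_j^2\ge c_\gamma\},\tag{2.3}
$$
with $0/0=0$. Huang et al. (2021) write $H$ as $\widetilde Y(\widetilde Y^\top\widetilde Y)^{-1}\widetilde Y^\top$, which is the same matrix whenever the inverse exists.

To state their population measure, let $\langle A,B\rangle=n^{-1}\operatorname{tr}(AB^\top)$ and define
$$
\begin{aligned}
\kappa_1&=\langle S,S\rangle,&\kappa_2&=\langle WS,S\rangle,&\kappa_3&=\langle WS,WS\rangle,\\
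\kappa_4&=\langle S,I_n\rangle,&\kappa_5&=\langle WS,I_n\rangle,&\kappa_6&=\langle (SW)^2,I_n\rangle.
\end{aligned}
$$
The dependence on $n$ is suppressed. The measure and the minimum signal are
$$
\mathbf R_j^2=\frac{\kappa_1\kappa_5^2-2\kappa_2\kappa_4\kappa_5+\kappa_3\kappa_4^2}{\kappa_1\kappa_3-\kappa_2^2}\cdot\frac{\nu_j^2}{\nu_0},
\qquad \gamma^*_{\min}=\min_{j\in\mathcal M_T}\mathbf R_j^2.\tag{2.4}
$$

### 2.3 Theoretical Properties

We list the conditions of Huang et al. (2021) with their original labels. The constants in them are fixed, while the model parameters may vary with $n$.

**(C1)** (Sub-Gaussian Distribution) There are $\sigma_x,\sigma_e\in(0,\infty)$ such that $Ee^{tX_{ij}}\le e^{\sigma_x^2t^2/2}$ and $Ee^{t\varepsilon_i}\le e^{\sigma_e^2t^2/2}$ for all $i$, $j$ and real $t$.

**(C2)** (Divergence Speed) There are $\nu>0$ and $\xi\in[0,1)$ such that $\log p\le\nu n^\xi$.

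**(C3)** (Convergence) The sequences $\kappa_1$, $\kappa_4$ and $\kappa_6$ converge.

**(C4)** (Sparsity) There are $\tau_{\min},\tau_{\max}\in(0,\infty)$ such that all eigenvalues of $\Sigma$ and of $\Sigma_y=\operatorname{Cov}(Y)$ lie in $[2\tau_{\min},\tau_{\max}/2]$, and $\lambda_{\max}(WW^\top)\le\tau_{\max}/2$.

**(C5)** (Minimum Signal) The threshold $c_\gamma$ is a positive constant, and $\gamma^*_{\min}\to2c_\gamma$.

Condition (C1) concerns single coordinates, and we assume no joint sub-Gaussian bound on a row of $\mathbb X$. Condition (C5) includes the case $\gamma^*_{\min}=2c_\gamma$. Condition (C3) and the bound on $WW^\top$ in (C4) will not be used.

The first result removes the network from (2.4).

**Proposition 1.** *In the model of Section 2.1, $\kappa_1\kappa_3-\kappa_2^2>0$ and $\mathbf R_j^2=\nu_j^2/\nu_0$ for every $n$ and $j$.*

Thus $\mathbf R_j^2$ is exactly the squared correlation of $X_{ij}$ with $Y_i^*$. The proof is in Section S2. The next result is Theorem 1 of Huang et al. (2021), with their unspecified constant $c_\beta$ made explicit.

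**Theorem 1.** *Assume the model of Section 2.1 and Conditions (C1), (C2), (C4) and (C5). Put $m_{\max}=c_\beta\gamma_{\min}^{*-1}\tau_{\max}^2|\mathcal M_T|$ with $c_\beta=2$. Then, as $n\to\infty$,*
$$
P(\mathcal M_T\subset\widehat{\mathcal M}^R)\to1,\tag{2.5}
$$
$$
P(|\widehat{\mathcal M}^R|\le m_{\max})\to1.\tag{2.6}
$$
*Moreover, $m_{\max}$ may be replaced in (2.6) by $4\tau_{\max}/\gamma^*_{\min}$, which is no larger.*

The proof, in Section S3, uses only two properties of $H$. Conclusion (2.5) comes from $HY^*=Y^*$, and conclusion (2.6) comes from $\operatorname{rank}(H)\le2$.

**Remark 1.** The inverse Gram matrix can be hard to control under (C1)–(C5). For the complete graph, $W$ is symmetric, with a simple eigenvalue $1$ and all other eigenvalues equal to $-1/(n-1)$. With $\rho$ and $\nu_0$ fixed, this network meets the requirements of (C3) and (C4). However, $\kappa_2$ and $\kappa_3$ tend to zero, so $E(n^{-1}\widetilde Y^\top\widetilde Y)$ has a singular limit. An argument that inverts this limit needs extra work here, whereas ours is unchanged.

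The proof also yields a finite-sample statement for arbitrary weights.

**Corollary 1.** *Let $\mathbb X$, $\mathcal E$ and $\beta$ be as in Section 2.1, and assume (C1). Let $Y$ satisfy (2.1) for some real $\rho$ and some real matrix $W$, which may be random and depend on $(\mathbb X,\mathcal E)$. Suppose that the eigenvalues of $\Sigma$ lie in $[2\tau_{\min},\tau_{\max}/2]$, that $\nu_0\ge\tau_{\min}>0$, and that the nonrandom threshold satisfies $0<c_\gamma\le\frac23\min_{j\in\mathcal M_T}\nu_j^2/\nu_0$. Then*
$$
P\Big(\mathcal M_T\subset\widehat{\mathcal M}^R\ \text{ and }\ |\widehat{\mathcal M}^R|\le\frac{3\tau_{\max}}{2c_\gamma}\Big)\ge1-2(p+1)^2\exp(-c\,nc_\gamma^2),
$$
*where $c>0$ depends only on $\sigma_x$, $\sigma_e$, $\tau_{\min}$ and $\tau_{\max}$.*

With these four constants fixed, the threshold and the signal may therefore tend to zero, provided that $\log(p+1)=o(nc_\gamma^2)$.

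## 3. Conclusion

Under the conditions of Theorem 1, strong screening consistency of NW-SIS follows from two properties of a projection and an entrywise bound on a sample covariance matrix. The network matters only through the choice of a plane containing the oracle response.

Two other results of Huang et al. (2021) are neither used nor reproved here. The first is the uniform approximation of $\mathbf R_j^2$ by $\widehat{\mathbf R}_j^2$. The second is the rate for estimating $\rho$ after screening. The behaviour of a data-driven threshold is also left for future study.

## Supplementary Materials

### S1. A Useful Lemma

Let $U=(\mathbb X,\mathcal E)\in\mathbb R^{n\times(p+1)}$, which has i.i.d. rows, and define
$$
\delta=\max_{1\le j,k\le p+1}\Big|\frac1n\sum_{i=1}^nU_{ij}U_{ik}-E(U_{1j}U_{1k})\Big|.
$$

**Lemma 1.** *Assume (C1), and let $s=\max(\sigma_x,\sigma_e,1)$. For $0<t\le1$,*
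$$
P(\delta>t)\le2(p+1)^2\exp\{-nt^2/(64s^4)\}.
$$

*Proof.* We give the textbook argument. If $g$ is standard normal and independent of $U$, then (C1) gives
$$
E\exp\{U_{ij}^2/(4s^2)\}=E\exp\{gU_{ij}/(\sqrt2s)\}\le E\exp(g^2/4)=\sqrt2.
$$
Fix $j$ and $k$, and put $T_i=U_{ij}U_{ik}/(4s^2)$ and $D_i=T_i-ET_i$. By $|uv|\le(u^2+v^2)/2$ and convexity, $Ee^{|T_i|}\le\sqrt2$. Jensen's inequality then gives $Ee^{|D_i|}\le2$. Since $ED_i=0$, expanding the exponential shows that
$$
Ee^{hD_i}\le1+h^2E(e^{|D_i|}-1)\le e^{h^2}\qquad(|h|\le1).
$$
By independence and Markov's inequality, $P(|\sum_iD_i|>2nh)\le2e^{-nh^2}$ for $0<h\le1$. Take $h=t/(8s^2)$ and sum over $j$ and $k$. ∎

### S2. Proof of Proposition 1

The matrix $W$ is nonzero with zero diagonal, so $I_n$ and $W$ are linearly independent. Hence so are $S$ and $WS$, and their Gram matrix
$$
K=\begin{pmatrix}\kappa_1&\kappa_2\\ \kappa_2&\kappa_3\end{pmatrix}
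$$
is positive definite. The first fraction in (2.4) equals $v^\top K^{-1}v$, where $v=(\kappa_4,\kappa_5)^\top$.

Let $u=(1,-\rho)^\top$. Taking inner products of the identity $S-\rho WS=I_n$ with $S$, $WS$ and $I_n$ gives $Ku=v$ and $v^\top u=1$. Therefore $v^\top K^{-1}v=1$. ∎

### S3. Proof of Theorem 1

Write $\gamma=\min_{j\in\mathcal M_T}\nu_j^2/\nu_0$. This is a squared correlation, so $\gamma\le1$, and it equals $\gamma^*_{\min}$ by Proposition 1. By (C5), we may take $n$ so large that $1.5c_\gamma\le\gamma\le2.5c_\gamma$. The first row $a^\top$ of $I_n-\rho W$ has first entry $1$, so (C4) gives $\nu_0=a^\top\Sigma_ya\ge\tau_{\min}$.

Define
$$
L=\tau_{\max}/\tau_{\min}+\tau_{\min}^{-1/2}\ge1,\qquad \Omega=\{\delta\le0.1c_\gamma/L^2\}.
$$
By Lemma 1 and (C2), $P(\Omega)\to1$. The rest of the proof is deterministic and takes place on $\Omega$. On this event, $0.9\le n^{-1}\|\mathbb X_j\|^2\le1.1$ for every $j$.

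**Step 1 (Sample moments of $Y^*$).** We have $|\nu_j|\ge\sqrt{\gamma\nu_0}$ whenever $\beta_j\ne0$. Hence, by the Cauchy–Schwarz inequality and the eigenvalue bounds on $\Sigma$,
$$
\sqrt{\gamma\nu_0}\,\|\beta\|_1\le\sum_{j=1}^p|\beta_j\nu_j|\le\|\beta\|\,\|\Sigma\beta\|\le\tau_{\max}\|\beta\|^2\le\frac{\tau_{\max}}{\tau_{\min}}\nu_0.
$$
Since also $\nu_0/\gamma\ge\tau_{\min}$, the number $b=\|\beta\|_1+1$ satisfies $b\le L\sqrt{\nu_0/\gamma}$. By (2.2), $Y^*$ is a combination of the columns of $U$ whose coefficient vector has $\ell_1$ norm $b$. Therefore
$$
|n^{-1}\mathbb X_j^\top Y^*-\nu_j|\le b\delta\le0.1\sqrt{\gamma\nu_0},\qquad
\big|n^{-1}\|Y^*\|^2-\nu_0\big|\le b^2\delta\le0.1\nu_0.
$$

**Step 2 (No relevant covariate is lost).** The nonzero vector $Y^*=Y-\rho WY$ lies in the range of $H$, so $|\mathbb X_j^\top Y^*|=|(H\mathbb X_j)^\top Y^*|\le\|H\mathbb X_j\|\,\|Y^*\|$. For $j\in\mathcal M_T$, Step 1 now gives
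$$
\widehat{\mathbf R}_j^2\ge\frac{(\mathbb X_j^\top Y^*)^2}{\|\mathbb X_j\|^2\|Y^*\|^2}\ge\frac{0.9^2\,\gamma\nu_0}{1.1^2\,\nu_0}>\frac23\gamma\ge c_\gamma.
$$
This proves (2.5).

**Step 3 (Few covariates are kept).** Let $\mathcal M=\widehat{\mathcal M}^R$ and $m=|\mathcal M|$. The matrix $G=n^{-1}\mathbb X_{\mathcal M}^\top\mathbb X_{\mathcal M}$ differs from an $m\times m$ principal submatrix of $\Sigma$ by at most $\delta$ in each entry. Thus $\lambda_{\max}(G)\le\tau_{\max}/2+m\delta$. This bound holds for all index sets at once, so it does not matter that $\mathcal M$ is random.

Choose orthonormal vectors $q_1,q_2$ whose span contains the range of $H$. Every selected column satisfies $n^{-1}\|H\mathbb X_j\|^2\ge0.9c_\gamma$. Summing over these columns gives
$$
0.9c_\gamma m\le\frac1n\sum_{j\in\mathcal M}\|H\mathbb X_j\|^2\le\frac1n\sum_{l=1}^2\|\mathbb X_{\mathcal M}^\top q_l\|^2\le2\lambda_{\max}(G)\le\tau_{\max}+0.2c_\gamma m.
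$$
Hence
$$
m\le\tau_{\max}/(0.7c_\gamma).\tag{S.1}
$$

Finally, $\gamma\le2.5c_\gamma$ turns (S.1) into $m\le4\tau_{\max}/\gamma$. Since $\Sigma_{jj}=1$, Condition (C4) forces $\tau_{\max}\ge2$. Thus $4\tau_{\max}/\gamma\le2\tau_{\max}^2|\mathcal M_T|/\gamma=m_{\max}$. This proves (2.6) and the last assertion. ∎

### S4. Proof of Corollary 1 and a Remark on Standardization

Define $\gamma$, $L$ and $\Omega$ as in Section S3. Steps 1–3, up to (S.1), use only (2.2), the unit variances, the eigenvalue bounds on $\Sigma$, and the inequalities $\nu_0\ge\tau_{\min}$ and $1.5c_\gamma\le\gamma\le1$. All of these hold under the hypotheses of the corollary. Since $1/0.7<3/2$, both conclusions hold on $\Omega$. Lemma 1 gives the stated probability with $c=(6400s^4L^4)^{-1}$. ∎

**Remark 2.** Theorem 1 also holds if $\mathbb X_j$ and $Y$ are first standardized by their sample means and variances. Rescaling does not change (2.3). Because the rows of $W$ sum to one, the centred data satisfy (2.2) with each error shifted by $\bar X^\top\beta-(1-\rho)\bar Y$, where bars denote sample means. This shift has mean zero and variance $O(1/n)$, by (C4) and $\nu_0=a^\top\Sigma_ya\le\tau_{\max}$. The column means of $U$ are uniformly $o_p(1)$, by (C1), (C2) and a union bound. So centring changes $\delta$ by $o_p(1)$, and Steps 1–3 apply unchanged.

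## References

Bickel, P. J., Ritov, Y. and Tsybakov, A. B. (2009). Simultaneous analysis of Lasso and Dantzig selector. *The Annals of Statistics*. 37, 1705–1732.

Bombieri, E. (1971). A note on the large sieve. *Acta Arithmetica*. 18, 401–404.

Fan, J. and Lv, J. (2008). Sure independence screening for ultrahigh dimensional feature space (with discussion). *Journal of the Royal Statistical Society, Series B*. 70, 849–911.

Fan, J. and Song, R. (2010). Sure independence screening in generalized linear models with NP-dimensionality. *The Annals of Statistics*. 38, 3567–3604.

Hu, W., Huang, D. and Zhang, B. (2025). Pseudo-likelihood ratio screening based on network data with applications. arXiv:2505.12695.

Huang, D., Zhu, X., Li, R. and Wang, H. (2021). Feature screening for network autoregression model. *Statistica Sinica*. 31, 1239–1259.

Sanyal, N. and Prempeh, P. N. (2026). Structured screen-and-select for ultra-high-dimensional variable selection. arXiv:2609.24945.

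Vershynin, R. (2018). High-Dimensional Probability: An Introduction with Applications in Data Science. *Cambridge University Press*.

Wang, X., Leng, C. and Dunson, D. B. (2015). On the consistency theory of high dimensional variable screening. arXiv:1502.06895.

Zhang, C.-H. and Huang, J. (2008). The sparsity and bias of the Lasso selection in high-dimensional linear regression. *The Annals of Statistics*. 36, 1567–1594.
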